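# On the Optimality of the Interval-Passing Algorithm for Sparse Random Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interval-passing algorithm (IPA) recovers every nonnegative $k$-sparse signal exactly when $k$ is below the termatiko distance of the measurement matrix. In many known examples this distance is about half the stopping distance. We ask whether that ratio is typical, and whether another decoder could do better with the same matrix. For a random regular $m\times n$ binary matrix of fixed column weight $a\ge3$, with $m\ll n\ll m^{a/2}$, both answers are negative. The termatiko distance is asymptotic to the stopping distance, both being $(e+o(1))(m/a)^{a/(a-2)}n^{-2/(a-2)}$, and at this sparsity two different binary signals already have equal measurements. The IPA therefore attains the information-theoretic threshold for uniform recovery, including the constant. For $n\gg m^{(a+1)/3}$ the two thresholds are the same integer with high probability. Finally, we show that the ratio is exactly one half for the best arrays of circulant permutation matrices, and that the IPA is optimal for these too.

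## I. Introduction

Compressed sensing [1], [2] recovers a sparse vector from far fewer linear measurements than it has coordinates. Each measurement matrix imposes a limit of its own: once two signals of some sparsity have the same measurements, no decoder can recover both. A basic question about any fast decoder is how close it comes to this limit.

The interval-passing algorithm (IPA) is a message-passing decoder for nonnegative signals. It was proposed by Chandar *et al.* [3], who analyzed it on expanders, and extended in [4]. Yakimenka and Rosnes [5] characterized its failures by *termatiko sets*. In four of their five test matrices, the smallest termatiko set found had about half the size of the smallest stopping set. Later work proved that, for column-regular matrices without 4-cycles, the termatiko distance is at least the column weight, and studied array-based matrices [6], [7]. For random regular matrices, the closest work is that of Zhang and Pfister [8]. For column weight $a$ and large row weight $b$, they proved the lower bound $(1-o(1))\kappa$ on the stopping distance, where

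$$\kappa=e\,n\,b^{-a/(a-2)}.$$

They also obtained a one-sided bound of the same order, with a different constant, for verification decoding. To our knowledge, the termatiko distance of a random matrix has not been determined, nor compared with the limit for arbitrary decoders.

In this work, we show that for Gallager's ensemble [9] with growing row weight, both quantities are $(1+o(1))\kappa$ (Theorem 1). Thus the factor of one half disappears, and the IPA, linear programming, and exhaustive search have the same asymptotic threshold for uniform recovery. For sufficiently wide matrices the thresholds are exactly equal, and we locate them up to a bounded additive error (Theorem 2). In that range, every smallest termatiko set supports a signal that the measurements do not determine. We then show that one half is the exact ratio for the best arrays of circulant permutation matrices, where again no decoder improves on the IPA (Theorem 3).

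We remark that Rathi [10] and Barak and Burshtein [11] applied the second moment method to low-density parity-check (LDPC) codes of fixed degrees. Here it is applied to signed vectors in the real kernel, uniformly in the row weight. The corresponding bound for binary codewords is a by-product, which we need for the comparison with the stopping distance.

## II. Notation and Background

In this section, we define the distances to be compared, state the results we use from [5], [6], and introduce the ensemble. We write $(k)_j=k(k-1)\cdots(k-j+1)$.

### A. Measurement Matrices and Tanner Graphs

Let $A$ be a binary $m\times n$ matrix without zero columns. A signal $\boldsymbol x\in\mathbb R^n_{\ge0}$ is observed through $A\boldsymbol x$, computed over the reals. The Tanner graph joins variable node $v\in V=[n]$ to measurement node $c$ when $A_{cv}=1$. Neighborhoods are denoted by $\mathcal N(\cdot)$, and $\boldsymbol x_T$ is the indicator vector of $T\subseteq V$.

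A *stopping set* is a subset of $V$ in which no measurement node has exactly one neighbor. Let $s_{\min}$ be the least size of a nonempty stopping set, and $d_{\min}$ the minimum distance of the binary code with parity-check matrix $A$.

**Definition 1.** The *ambiguity distance* $r_{\min}$ is the least $k$ for which two distinct nonnegative $k$-sparse signals have the same measurements.

Some decoder recovers all nonnegative $k$-sparse signals if and only if $k<r_{\min}$.

### B. Interval-Passing Algorithm and Termatiko Sets

The IPA maintains lower and upper bounds on each coordinate, valid for every nonnegative solution of the measurement equations. It tightens them using one equation at a time and outputs the lower bounds. A set $T$ is a *termatiko set* if the output for $\boldsymbol x_T$ is zero.

For $T\subseteq V$, put

$$S=\{v\notin T:\mathcal N(v)\subseteq\mathcal N(T)\},$$
$$T_2=\{v\in T:|\mathcal N(c)\cap T|\ge2\text{ for all }c\in\mathcal N(v)\},\qquad T_1=T\setminus T_2 .$$

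**Proposition 1** ([5, Thm. 1 and Prop. 1], [6, Thms. 2 and 3]). *The set $T$ is a termatiko set if and only if every $c\in\mathcal N(T)$ has a neighbor in $S$ or at least two neighbors in $T_2$. The IPA fails on a nonnegative signal if and only if its support contains a nonempty termatiko set.*

The *termatiko distance* $h_{\min}$ is the least size of a nonempty termatiko set. The IPA recovers all nonnegative $k$-sparse signals if and only if $k<h_{\min}$. Supports of codewords are stopping sets, and stopping sets are termatiko sets. Hence

$$h_{\min}\le r_{\min},\qquad h_{\min}\le s_{\min}\le d_{\min}.\tag{1}$$

### C. Gallager's Ensemble

Let $n=bq$ and $m=aq$. A matrix from Gallager's ensemble consists of $a$ independent *layers*. Each layer is a uniformly random partition of $V$ into $q$ labeled *blocks* of size $b$, and each block is the neighborhood of one measurement node.

Until the end of Section III, $a\ge3$ is fixed, and limits are taken along any sequence with

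$$b\to\infty,\qquad\kappa\to\infty.\tag{2}$$

This is the range $m\ll n\ll m^{a/2}$. The row weight may grow arbitrarily slowly. Implied constants may depend on $a$, and "w.h.p." means with probability tending to one. The definition of $\kappa$ gives

$$q^a=n^2(\kappa/e)^{a-2},\qquad \kappa/q=e\,b^{-2/(a-2)}\to0.\tag{3}$$

## III. Termatiko Distance of Random Measurement Matrices

In Section III-A, we bound the expected number of small termatiko sets. In Section III-B, we bound the second moment of the number of signal pairs with equal measurements. These estimates are combined in Sections III-C and III-D.

### A. Counting Termatiko Sets

The sets $S$ and $T_2$ depend on all layers at once. We first replace Proposition 1 by a necessary condition that can be checked one layer at a time.

**Definition 2.** A triple $(T_1,T_2,S)$ of disjoint subsets of $V$ is *admissible* if every block that meets their union contains, from that union,

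- exactly one node of $T_1$ and one of $S$, and nothing else; or
- exactly two nodes of $T_2$, and nothing else; or
- at least three nodes.

An admissible triple is *tight* if the third case never occurs.

**Lemma 1.** *The triple associated with a termatiko set $T$ is admissible. Moreover, w.h.p. every $T$ with $|T|\le\kappa$ has $|S|\le3\kappa$.*

*Proof.* A block that meets $T\cup S$ meets $T$. If it contains only one node of $T$, that node is in $T_1$, and the block meets $S$ by Proposition 1. If it contains two nodes of $T$ and none of $S$, both are in $T_2$, again by Proposition 1. This proves admissibility.

Let $k=\lceil\kappa\rceil$. If the second assertion fails, then shrinking $S$ and enlarging $T$ gives disjoint sets with $|T|=k$, $|S|=2k$, and $\mathcal N(S)\subseteq\mathcal N(T)$. In one layer, the inclusion has probability at most

$$\left(\frac{k(b-1)}{n-k}\right)^{2k}\le(k/q)^{2k}.$$

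By (3), $(k/q)^a=O(k^2/n^2)$. The expected number of such sets is therefore at most $(en/k)^{3k}(k/q)^{2ak}=(O(k/n))^k\to0$. ∎

Put

$$\gamma=a/2-1,\qquad\varphi(j)=\big(j!\,(e/\kappa)^j\big)^\gamma .$$

**Lemma 2.** *Let $t_1+t_2\le\kappa$, $t_3\le3\kappa$, $t=t_1+t_2+t_3$, and $\Delta=t^{3/2}q^{-1/2}$. The expected number of admissible triples with sizes $(t_1,t_2,t_3)$ is at most*

$$\varphi(t_1)\varphi(t_2)\max\{1,\varphi(t_1)\}\,2^{-|t_3-t_1|}\,e^{O(\Delta)}.\tag{4}$$

*For triples that are not tight, the bound holds with an additional factor $O(\Delta)$.*

*Proof.* Fix a triple and a layer. Any given assignment of the $t$ nodes to blocks has probability at most $b^t/(n)_t\le q^{-t}e^{O(\Delta)}$. We count the admissible assignments.

Call a node *heavy* if its block receives at least three nodes. Suppose the three sets contain $j_1,j_2,j_3$ heavy nodes, with sum $j$. The remaining nodes of $T_1$ are matched with those of $S$. Thus $t_1-j_1=t_3-j_3$, which implies $j\ge|t_3-t_1|$. The remaining nodes of $T_2$ are matched among themselves. The number of ways to match and place all these nodes is at most

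$$q^{(t-j)/2}(t_1-j_1)!\,(t_2-j_2-1)!!\le q^{(t-j)/2}\prod_{i=1}^3\sqrt{(t_i-j_i)!}.$$

Let $H_j$ count the assignments of $j$ nodes to $q$ blocks in which no block receives one or two nodes. For $0\le x\le1$,

$$\sum_jH_j\frac{x^j}{j!}=\Big(1+\sum_{i\ge3}\frac{x^i}{i!}\Big)^q\le e^{qx^3}.\tag{5}$$

Now sum over the choices of heavy nodes, using $\binom{t_i}{j_i}\sqrt{(t_i-j_i)!}\le\sqrt{t_i!}\;t^{j_i/2}/j_i!$. The triple is admissible in this layer with probability at most

$$e^{O(\Delta)}\Big(\frac{t_1!t_2!t_3!}{q^t}\Big)^{1/2}\sum_{j\ge|t_3-t_1|}H_j\frac{(3\sqrt{t/q})^j}{j!}.$$

By (5) with $x=18\sqrt{t/q}=o(1)$, the sum is at most $6^{-|t_3-t_1|}e^{O(\Delta)}$. If the layer must contain a heavy node, the term $j=0$ is absent. This gains a factor $O(\Delta)$, since $e^y-1\le ye^y$.

There are at most $n^t/(t_1!t_2!t_3!)$ triples, and the layers are independent. By (3), the expectation is at most

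$$\varphi(t_1)\varphi(t_2)\varphi(t_3)\,6^{-a|t_3-t_1|}e^{O(\Delta)}.$$

The ratio $\varphi(j)/\varphi(j-1)=(ej/\kappa)^\gamma$ is increasing in $j$, and $\varphi(0)=1$. Hence $\varphi(t_3)\le\max\{1,\varphi(t_1)\}$ when $t_3\le t_1$. The ratio is at most $3^a$ for $j\le3\kappa$, so $\varphi(t_3)\le3^{a(t_3-t_1)}\varphi(t_1)$ otherwise. This proves (4). The last assertion follows by a union bound over the layer containing a heavy node. ∎

### B. Signals With Equal Measurements

Let $k$ be an integer with $\kappa/2\le k\le2\kappa$, and put $\mu=k^2/n$. In this subsection, a *pair* is any ordered pair $(T,S)$ of disjoint $k$-subsets of $V$. It is *balanced* in a layer if each block either misses $T\cup S$ or contains exactly one node of each set.

Let $X$ count the pairs that are balanced in every layer. Let $Y$ count the $2k$-sets that meet every block of every layer in zero or two nodes. Then

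$$X>0\ \Rightarrow\ r_{\min}\le k,\qquad Y>0\ \Rightarrow\ d_{\min}\le2k.\tag{6}$$

The *overlap* of two pairs is

$$\boldsymbol i=(|T\cap T'|,\,|S\cap S'|,\,|T\cap S'|,\,|S\cap T'|),$$

and $I$ denotes the sum of its entries. Let $W$ be the law of $\boldsymbol i$ for two independent uniform pairs. Let $P$ be its law for two independent pairs, each uniform among those balanced in one fixed layer. Write $\overline W$ and $\overline P$ for the corresponding laws of $I$.

If $\pi$ is the probability that a given pair is balanced in a random layer, then by symmetry and Bayes' rule two pairs with overlap $\boldsymbol i$ are both balanced with probability $\pi^2P(\boldsymbol i)/W(\boldsymbol i)$. The same reasoning applies to $2k$-sets, because a set meeting every block of a layer in zero or two nodes is the union of exactly $2^k$ pairs balanced in that layer. Independence of the layers gives

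$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\sum_IR_I,\qquad\frac{\mathbb EY^2}{(\mathbb EY)^2}=\sum_I\overline R_I,\tag{7}$$

where, with sums restricted to possible overlaps,

$$R_I=\sum_{i_1+\dots+i_4=I}\frac{P(\boldsymbol i)^a}{W(\boldsymbol i)^{a-1}},\qquad\overline R_I=\frac{\overline P(I)^a}{\overline W(I)^{a-1}}.$$

Hölder's inequality shows that $\overline R_I\le R_I$. We treat small and large overlaps separately.

**Lemma 3.** $\displaystyle\sum_{I\le\mu\sqrt b}R_I\le1+o(1)$.

*Proof.* Write $p_\lambda(x)=e^{-\lambda}\lambda^x/x!$, and put

$$W_0(\boldsymbol i)=\prod_{j=1}^4p_\mu(i_j),\qquad\chi=\sum_{j=1}^4\frac{(i_j-\mu)^2}{\mu}.$$

We compare both $W$ and $P$ with $W_0$. Two independent uniform partitions of a $\nu$-set, with part sizes $(u_i)$ and $(v_j)$, have intersection sizes $(x_{ij})$ with probability

$$\frac{\prod_iu_i!\prod_jv_j!}{\nu!\prod_{i,j}x_{ij}!}=\frac{p_\nu(\nu)\prod_{i,j}p_{u_iv_j/\nu}(x_{ij})}{\prod_ip_{u_i}(u_i)\prod_jp_{v_j}(v_j)}.\tag{8}$$

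As $\lambda\to\infty$, Stirling's formula gives $\max_xp_\lambda(x)\sim(2\pi\lambda)^{-1/2}$, and for $x\sim\lambda$ it gives

$$p_\lambda(x)\ge(1-o(1))(2\pi\lambda)^{-1/2}e^{-(x-\lambda)^2/\lambda}.$$

*Lower bound on $W$.* Apply (8) with both lists of part sizes equal to $(k,k,n-2k)$. Four cells contribute $W_0$. The other five have means at least $k/2$, and each deviates from its mean by at most $D=\sum_j|i_j-\mu|$. For $I\le\mu\sqrt b$ we have $D=o(k)$, and $D^2/k\le4\mu\chi/k\le4\chi/b$. The square-root factors in (8) cancel up to $1+o(1)$. Thus, uniformly in this range,

$$W(\boldsymbol i)\ge(1-o(1))\,W_0(\boldsymbol i)\,e^{-O(\chi/b)}.\tag{9}$$

*Upper bound on $P$.* A uniform balanced pair is obtained by choosing $k$ blocks and an ordered pair of distinct nodes in each. Let $L$ be the number of blocks used by both pairs. Apply (8) with part sizes $(k,q-k)$, and bound the three cells other than $L$ by their maximal probabilities. Since $k^2/q=b\mu=o(k)$, we get

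$$\Pr(L=\ell)\le(1+o(1))\,p_{b\mu}(\ell)\quad\text{uniformly in }\ell.$$

At the cost of a factor $1+o(1)$, we may therefore take $L$ to be Poisson.

The common blocks contribute independently to $\boldsymbol i$. Each of $(1,1,0,0)$ and $(0,0,1,1)$ has probability $1/(b(b-1))$. Each unit vector has probability $(b-2)/(b(b-1))$. Otherwise the contribution is zero.

Put $\rho=1/(b-1)$. For Poisson $L$, the vectors $(i_1,i_2)$ and $(i_3,i_4)$ are independent and identically distributed, and $i_1$ has law $p_\mu$. Given $i_1$, the variable $i_2$ is the sum of a binomial$(i_1,\rho)$ variable and an independent Poisson variable of mean $(1-\rho)\mu$.

The binomial$(j,\rho)$ probability of $x$ equals

$$p_{j\rho}(x)\,\frac{p_{j(1-\rho)}(j-x)}{p_j(j)}.$$

As $\rho\to0$, the fraction is at most $1+o(1)$ uniformly in $j$ and $x$. This follows by continuity for bounded $j$, and from Stirling's formula for large $j$. Consequently,

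$$\Pr(i_2\mid i_1)\le(1+o(1))\,p_{\mu+\rho(i_1-\mu)}(i_2)\le(1+o(1))\,p_\mu(i_2)\,e^{\rho(i_1-\mu)(i_2-\mu)/\mu},$$

where the last step uses $1+y\le e^y$. Hence

$$P(\boldsymbol i)\le(1+o(1))\,W_0(\boldsymbol i)\,e^{\rho\chi/2}.\tag{10}$$

*Summation.* By (9) and (10), the sum in the lemma is at most

$$(1+o(1))\Big(\mathbb E\big[e^{C(Z-\mu)^2/(b\mu)};\ Z\le\mu\sqrt b\,\big]\Big)^4,$$

where $C$ is a constant and $Z$ has law $p_\mu$. Let $\psi(x)=x\ln(x/\mu)-x+\mu$. Since $\psi''(x)=1/x$, we have $(x-\mu)^2/\mu\le2\sqrt b\,\psi(x)$ on $[0,\mu\sqrt b]$. The Chernoff bounds give $\Pr(\psi(Z)\ge y)\le2e^{-y}$ for every $\mu>0$. With $\delta=2C/\sqrt b$, the expectation is therefore at most $1+2\delta/(1-\delta)\to1$. ∎

For the remaining overlaps, define

$$\beta_w=\frac{(\kappa/e)^w}{(k)_w\binom kw}\le\frac{(\kappa/k)^w}{\binom kw},\qquad0\le w\le k.\tag{11}$$

The inequality holds because $(k)_w\ge(k!)^{w/k}\ge(k/e)^w$.

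**Lemma 4.** *Let $1\le I\le2k$, $z=(\mu I^{a-1})^{1/a}$, and $\xi=\mu+z+I(k/q+1/b)$. Then*

$$R_I\le3e^{O(\xi)}\sum_{2w+g=I}\beta_w^{a-2}\frac{(4z)^g}{g!},\tag{12}$$

$$\overline R_I\le(I+1)^{2a}e^{O(\xi)}\sum_{2w+g=I}(2^{-w}\beta_w)^{a-2}\frac{(4z)^g}{g!}.\tag{13}$$

*Proof.* Suppose that $w_1$ blocks contribute $(1,1,0,0)$, $w_2$ blocks contribute $(0,0,1,1)$, and $g_j$ blocks contribute the $j$th unit vector. We call this a *decomposition* of

$$\boldsymbol i=(w_1+g_1,\ w_1+g_2,\ w_2+g_3,\ w_2+g_4).$$

Put $w=w_1+w_2$, $g=\sum_jg_j$, and $\ell=w+g\le k$, so that $I=2w+g$.

Among the blocks of the first pair, the contributing blocks and their types can be chosen in $(k)_\ell/(w_1!w_2!\prod_jg_j!)$ ways. The second pair uses them all with probability $(k)_\ell/(q)_\ell$. They then have the prescribed types with probability at most $(b-1)^{-I}$. Summing over decompositions gives

$$P(\boldsymbol i)\le e^{O(\xi)}n^{-I}\sum q^w\Phi,\qquad\Phi=\frac{(k)_\ell^2}{w_1!w_2!\prod_jg_j!}.\tag{14}$$

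Direct counting gives

$$W(\boldsymbol i)=\Omega\,\frac{(n-2k)_{2k-I}}{(n)_{2k}}\ge\Omega\,n^{-I}e^{-O(\mu)},\tag{15}$$

where

$$\Omega=\frac{(k)_{i_1+i_3}(k)_{i_2+i_4}(k)_{i_1+i_4}(k)_{i_2+i_3}}{i_1!\,i_2!\,i_3!\,i_4!}.$$

The four subscripts lie in $[w,\ell]$. The first two sum to $w+\ell$, as do the last two. Since $j\mapsto(k)_j$ is log-concave, every decomposition satisfies

$$\Omega\ge\frac{(k)_\ell^2\,(k)_w^2}{(w_1!w_2!)^2\,I^g}.$$

By (3), $n^{-I}q^{aw}=n^{-g}(\kappa/e)^{(a-2)w}$. Also, $(k)_\ell\le k^g(k)_w$. Substitution yields

$$\frac{n^{-I}(q^w\Phi)^a}{\Omega^{a-1}}\le B^{a-2}\Pi^a,\qquad B=\frac{\beta_w}{\binom w{w_1}},\quad\Pi=\prod_{j=1}^4\frac{z^{g_j}}{g_j!}.$$

Different decompositions of $\boldsymbol i$ have different vectors $(g_j)$, so $\sum\Pi\le e^{4z}$. By (14), (15), and Hölder's inequality,

$$\frac{P(\boldsymbol i)^a}{W(\boldsymbol i)^{a-1}}\le e^{O(\xi)}\Big(\sum\Pi B^{(a-2)/a}\Big)^a\le e^{O(\xi)}\sum\Pi B^{a-2}.$$

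Summing over $\boldsymbol i$, with the multinomial theorem and $\sum_{j=0}^w\binom wj^{-1}\le3$, proves (12).

For (13), sum (14) over all overlaps with total $I$. Then (14) and (15) hold for $\overline P$ and $\overline W$, with decompositions indexed by $(w,g)$ and with

$$\overline\Phi=\frac{2^w4^g(k)_\ell^2}{w!\,g!},\qquad\overline\Omega=\frac{(2k)_I^2}{I!}.$$

The product of the $\ell$ largest even and the $w$ largest odd numbers in $[2k]$ is at most $(2k)_I$. Hence

$$(2k)_I\ge2^I(k)_\ell(k)_w\prod_{j=1}^w\Big(1-\frac1{2j}\Big)\ge\frac{2^I(k)_\ell(k)_w}{w+1}.$$

Together with $I!\le4^w(w!)^2I^g$, the same substitution gives

$$\frac{n^{-I}(q^w\overline\Phi)^a}{\overline\Omega^{\,a-1}}\le(w+1)^{2a}(2^{-w}\beta_w)^{a-2}\Big(\frac{(4z)^g}{g!}\Big)^a.$$

Hölder's inequality with weights $(4z)^g/g!$ proves (13). ∎

### C. The Threshold for Uniform Recovery

**Theorem 1.** *Fix $a\ge3$ and assume (2). For a matrix from Gallager's ensemble, each of*

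$$\frac{h_{\min}}\kappa,\qquad\frac{r_{\min}}\kappa,\qquad\frac{s_{\min}}\kappa,\qquad\frac{d_{\min}}\kappa$$

*converges to $1$ in probability.*

*Proof.* Fix $0<\varepsilon<1/2$. By (1), it suffices to bound $h_{\min}$ from below, and $r_{\min}$ and $d_{\min}$ from above.

*Lower bound.* For $j\ge1$, Stirling's formula gives

$$\varphi(j)\le(e\sqrt j)^\gamma(j/\kappa)^{\gamma j}.\tag{16}$$

Thus $\varphi(j)\le C\vartheta^j$ for $0\le j\le(1-\varepsilon)\kappa$, where $C$ and $\vartheta<1$ depend only on $a$ and $\varepsilon$. Also, $\varphi(j)\to0$ for each fixed $j\ge1$.

Sum (4) over $1\le t_1+t_2\le(1-\varepsilon)\kappa$ and $t_3\le3\kappa$. In this range $\Delta=o(t)$ uniformly, and $t\le2t_1+t_2+|t_3-t_1|$. The terms are therefore dominated by a fixed convergent series, and each tends to zero. So the sum tends to zero, and Lemma 1 gives $h_{\min}>(1-\varepsilon)\kappa$ w.h.p.

*Upper bounds.* Take $k=\lceil(1+\varepsilon)\kappa\rceil$ and $\theta=(1+\varepsilon)^{-1/2}$. By (11), $\beta_w\le\theta^{2w}/\binom kw$. Uniformly for $I>\mu\sqrt b$, we have $z\le Ib^{-1/(2a)}$ and $\xi=o(I)$. For these $I$, (12) gives

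$$R_I\le3e^{o(I)}\theta^Ie^{4z/\theta}=3\theta^Ie^{o(I)}.$$

For a fixed $I\ge1$ in this range, every term of (12) tends to zero. Indeed, either $g\ge1$ and $z\to0$, or $w\ge1$ and $\beta_w\to0$. Dominated convergence yields $\sum_{I>\mu\sqrt b}R_I\to0$. By Lemma 3, (7), and Chebyshev's inequality, $X>0$ w.h.p.

Next take $k=\lceil(1+\varepsilon)\kappa/2\rceil$. Now $2^{-w}\beta_w\le\theta^{2w}/\binom kw$, and the same argument with (13) shows that $Y>0$ w.h.p. Both upper bounds follow from (6). ∎

Recall that the *spark* of $A$ is the least number of columns that are linearly dependent over $\mathbb R$.

**Corollary 1.** *Under the same assumptions, for each $\varepsilon>0$ the following hold w.h.p.*

1. *The IPA and nonnegative $\ell_1$-minimization both recover every nonnegative signal with at most $(1-\varepsilon)\kappa$ nonzero entries.*
2. *No decoder recovers every binary signal with at most $(1+\varepsilon)\kappa$ nonzero entries.*
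3. *The spark lies between $(2-\varepsilon)\kappa$ and $(2+\varepsilon)\kappa$.*

*Proof.* If the IPA recovers $\boldsymbol x$, then every nonnegative solution $\boldsymbol x'$ satisfies $\boldsymbol x'\ge\boldsymbol x$. Since $A(\boldsymbol x'-\boldsymbol x)=\boldsymbol0$ and $A$ has no zero column, $\boldsymbol x'=\boldsymbol x$. This proves the first assertion. The second holds because the signals counted by $X$ are binary.

The positive and negative parts of a nonzero kernel vector are distinct and have equal measurements. By the uniqueness just shown, each has at least $h_{\min}$ nonzero entries. Hence $2h_{\min}\le\operatorname{spark}(A)\le2r_{\min}$. ∎

The real spark is thus asymptotically twice the binary minimum distance. The IPA reaches half the spark, and so it reaches the full stopping distance.

### D. Exact Optimality

For wider matrices, the error terms in Lemmas 2 and 4 tend to zero, and the asymptotic equality becomes exact.

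**Theorem 2.** *Assume (2) and $\kappa^3=o(q)$, that is, $m^{(a+1)/3}\ll n\ll m^{a/2}$. Then w.h.p.*

$$h_{\min}=r_{\min}<s_{\min},$$

*and every termatiko set $T$ of size $h_{\min}$ satisfies $|S|=|T|$ and $A\boldsymbol x_S=A\boldsymbol x_T$. Moreover, $h_{\min}-\kappa+\frac12\ln\kappa$ is bounded in probability.*

*Proof.* Fix a positive integer $\omega$, and let $k_\pm=\lfloor\kappa-\frac12\ln\kappa\rfloor\pm\omega$. Stirling's formula gives $\varphi(k_\pm)=\Theta(e^{\pm\gamma\omega})$ for large $\kappa$, with constants independent of $\omega$. By (16), $\sum_{1\le j\le\kappa/2}\varphi(j)\to0$. For $j\ge\kappa/2$, we have $\varphi(j)/\varphi(j-1)\ge(e/2)^\gamma>1$. Therefore

$$\sum_{j=1}^{k_\pm}\varphi(j)=O(e^{\pm\gamma\omega})+o(1).\tag{17}$$

In Lemma 2 we now have $\Delta=o(1)$ uniformly. Summing (4) and using Lemma 1 gives

$$\Pr(h_{\min}\le k_-)=O(e^{-\gamma\omega})+o(1).$$

By the last assertion of Lemma 2, w.h.p. every termatiko set of size at most $k_+$ has a tight triple.

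In a tight triple, $T_2$ meets each block in zero or two nodes. The expected number of sets with this property and even size $2\le j\le k_+$ is at most

$$(1+o(1))\frac{n^j}{j!}\big((j-1)!!\,q^{-j/2}\big)^a\le(1+o(1))\,j^{-a/4}\varphi(j),$$

since $((j-1)!!)^2\le j!/\sqrt j$. Splitting at $j=\kappa/2$ and using (17) shows that these expectations sum to $o(1)$.

Thus w.h.p. every nonempty termatiko set $T$ of size at most $k_+$ has a tight triple with $T_2=\varnothing$. For such a set, $(T,S)$ is balanced in every layer. In particular, $A\boldsymbol x_S=A\boldsymbol x_T$, $|S|=|T|$, and $T$ is not a stopping set.

It remains to show that such a set exists. Apply Lemma 4 with $k=k_+$. By (3), $z^a=O((\kappa^3/q)^{a/2})$ and $k/b\to0$. Hence $z$ and $\xi$ are $o(1)$ uniformly for $I\le2k$. By (11),

$$\sum_{w=1}^{k-1}\beta_w\le e^{\kappa-k}\sum_{w=1}^{k-1}\binom kw^{-1}=O(\kappa^{-1/2}),$$

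while $\beta_0=1$ and $\beta_k^{a-2}=\varphi(k)^{-2}=O(e^{-2\gamma\omega})$. Summing (12) gives $\sum_{I\ge1}R_I=O(e^{-2\gamma\omega})+o(1)$, and Lemma 3 gives $R_0\le1+o(1)$. By Chebyshev's inequality,

$$\Pr(r_{\min}>k_+)=O(e^{-2\gamma\omega})+o(1).$$

Outside an event of probability $O(e^{-\gamma\omega})+o(1)$, we therefore have $k_-<h_{\min}\le r_{\min}\le k_+$, and every smallest termatiko set has the structure above. That structure implies $r_{\min}\le h_{\min}<s_{\min}$. Letting $\omega\to\infty$ completes the proof. ∎

It was observed in [5] that the smallest termatiko sets found all belonged to the class $\mathfrak T_1$, in which every node of $\mathcal N(T)$ has a neighbor in $S$. Theorem 2 proves this for random matrices in its range.

## IV. Quasi-Cyclic Measurement Matrices

In this section, we show that the ratio of one half is exact for the best $a\times b$ arrays of circulant permutation matrices. For $b>a$, every such array has $d_{\min}\le(a+1)!$ [12], [13]. Kasai [14] recently proved that this bound is attained. The next theorem also determines the best stopping and termatiko distances. Its induction is a combinatorial analogue of the row-by-row argument of Draisma *et al.* [15] for determinantal ideals.

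**Theorem 3.** *Let $2\le a<b$. Every $a\times b$ array of circulant permutation matrices has $h_{\min}\le r_{\min}\le(a+1)!/2$. Some such array has*

$$h_{\min}=r_{\min}=\tfrac12(a+1)!,\qquad s_{\min}=d_{\min}=(a+1)!.$$

*Proof.* For the upper bound, we use the determinant construction of [12], [13] over the integers. Regard the array as a matrix of monomials over the integer group ring of a cyclic group. Choose a nonzero minor of largest order $j\le a$, and adjoin one more column. The signed $j\times j$ minors of this submatrix form a nonzero integer kernel vector of $A$ with $\ell_1$-norm at most $(j+1)!$. Its entries sum to zero, because all columns of $A$ have equal weight. Its positive and negative parts are therefore both $(a+1)!/2$-sparse.

For the construction, choose pairwise coprime integers $q_1,\dots,q_a>2^b(a+1)!$. The group $\Gamma=\prod_i\mathbb Z_{q_i}$ is cyclic. Let $\boldsymbol e_i$ be its $i$th unit vector. Join the variable node $(j,\boldsymbol g)\in[b]\times\Gamma$, said to have *type* $j$, to the measurement node $\boldsymbol g+2^j\boldsymbol e_i$ of layer $i$. This defines an array of circulant permutation matrices.

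Call nonempty sets $T,U$ of variable nodes *$i$-linked* if, whenever a measurement node in the first $i$ layers has a neighbor in one of them, it has a different neighbor in the other. Here the requirement applies to each such neighbor, and the two sets may overlap. By Proposition 1, a nonempty termatiko set $T$ is $a$-linked with $T_2\cup S$. A nonempty stopping set is $a$-linked with itself.

We prove by induction on $i$ that $i$-linked sets with $|T|\le(a+1)!$ have the following properties:

- $T\cup U$ contains at least $i+1$ types;
- $|T|\ge(i+1)!/2$, and $|T|\ge(i+1)!$ if $T=U$.

*Base Case.* Distinct neighbors of a measurement node have distinct types. This gives the assertions for $i=1$.

*Inductive Step.* Let $i\ge2$, and divide $T$ and $U$ into slices according to the coordinate $g_i$. Nodes with a common neighbor in an earlier layer have equal $g_i$. Hence every nonempty slice meets both sets and is $(i-1)$-linked.

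Fix a nonempty slice $\alpha$. By induction, it contains at least $i$ types. For each such type $j$, the condition in layer $i$ supplies a nonempty slice $\alpha+2^j-2^{j'}$, where $j'\ne j$ is a type occurring in $T\cup U$. These differences are nonzero and pairwise distinct modulo $q_i$. There are thus at least $i+1$ nonempty slices, and both bounds on $|T|$ follow.

Suppose that $T\cup U$ contained only $i$ types. Every nonempty slice would then contain all of them. Taking $j$ to be the largest, each nonempty slice $\alpha$ would be followed by another in $\alpha+\{1,\dots,2^b\}$. There would be at least $q_i/2^b>(a+1)!$ nonempty slices, each meeting $T$, which is impossible. This completes the induction.

Taking $i=a$ gives $h_{\min}\ge(a+1)!/2$ and $s_{\min}\ge(a+1)!$. Equality follows from (1) and the two upper bounds. ∎

## V. Conclusion

We have determined the asymptotic termatiko distance of Gallager's ensemble with fixed column weight and growing row weight. It agrees with both the stopping distance and the limit for arbitrary decoders. For the best arrays of circulant permutation matrices it is half the stopping distance, but no decoder does better there either.

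These statements concern recovery of all signals of a given sparsity with a binary matrix. The results on $h_{\min}$ extend to arbitrary positive edge weights by [5, Lemma 1], whereas $r_{\min}$ can depend on the weights. The ratio $h_{\min}/r_{\min}$ remains undetermined for a fixed degree pair such as $(3,6)$, and for growing column weight.
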